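\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\renewcommand{\P}{\mathsf P}
\newcommand{\Pn}{\mathsf P_n}
\newcommand{\Pne}{\mathsf P_{n,\varepsilon}}
\newcommand{\E}{\mathsf E}
\newcommand{\m}{\mathsf m}
\newcommand{\g}{\mathsf g}
\newcommand{\p}{\mathsf p}
\newcommand{\rr}{\mathsf r}
\newcommand{\tm}{\tilde{\mathsf m}}
\newcommand{\tg}{\tilde{\mathsf g}}
\newcommand{\hg}{\hat{\mathsf g}}
\newcommand{\hr}{\hat{\mathsf r}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\logit}{logit}

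\title{A short proof of the Bernstein--von Mises theorem for targeted
  Bayesian estimation of class proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
  We give a short, self-contained proof of the Bernstein--von Mises
  theorem of D\'iaz, Savenkov and Kamel for the targeted posterior of
  a class proportion in unlabeled data. Apart from the convergence of
  a few sample averages, the proof is deterministic. On the scale of
  the target parameter the Jacobian in the prior cancels, and
  dominated convergence gives the Gaussian limit in total
  variation. Concavity and Jensen's formula control the tails for
  every prior density that is continuous and positive at the truth,
  bounded or not. The calculation also shows that the two hypotheses
  originally listed do not suffice by themselves. For fits that
  satisfy overlap, we identify the missing condition and prove that it
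  is necessary, so the theorem is obtained for every such fit for
  which it is true. The condition is automatic when the nuisance
  estimators are consistent and the efficiency bound is positive.
\end{abstract}

\section{Introduction}\label{sec:intro}

A credible interval describes a state of belief, and a confidence
interval describes behavior under repeated sampling. Bernstein--von
Mises theorems say when the two agree in large samples. The question
is of particular interest for \emph{targeted Bayesian learning}
\citep{vdl2008,diaz2011}, where a prior on a low-dimensional parameter
is updated with the likelihood of a least favorable submodel that has
itself been fitted to the data. \citet[Theorem~2]{dsk} state such a
theorem for the proportion of cases among unlabeled units: the
targeted posterior approaches, in total variation, a Gaussian law
centered at the targeted maximum likelihood estimator (targeted MLE),
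with variance given by the efficiency bound.

The standard route to results of this kind combines a local asymptotic
normality expansion with tests or a posterior contraction rate
\citep{vdv1998,kleijn2012}. In the targeted setting,
\citet{susmann2023} prove a Bernstein--von Mises theorem for an oracle
posterior, built from the true nuisance parameters. The shortest
arguments known to us use concavity of the log-likelihood, an idea
found in \citet{hjort1993}. \citet[Theorems~4 and~5]{miller2021}
treats deterministic sequences of likelihoods by dominated
convergence, with a fixed prior probability density.
\citet{brunel2026} treats concave log-likelihoods of i.i.d.\ data,
with a fixed log-concave prior. Neither result applies here as it
stands. The prior on the submodel parameter is the pullback of a
possibly unbounded density through a random map that is not assumed to
be injective. It changes with the sample and need not have mass one.
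Moreover, a limit for the submodel parameter must still be carried
back, in total variation, to the target.

In this paper we prove the theorem directly. We change variables to
the target \emph{before} taking limits, which cancels the Jacobian in
the prior and leaves a single application of dominated convergence.
All the regularity we need comes from one observation: the score and
the parameter map are bounded analytic functions on a fixed strip.
Cauchy's estimates then bound their derivatives, and Jensen's formula
bounds how often the parameter map can revisit a value. We need no
stochastic expansion, tests, contraction rate or delta method, and we
quote no Bernstein--von Mises theorem. The deterministic viewpoint and
the dominated convergence step are Laplace's method, as used by
\citet{miller2021}, and the linear tail bound is the usual convexity
argument of the works above. Counting zeros with Jensen's formula is
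classical; we have not seen it applied to targeted posteriors.

The statement itself needs a correction. Read literally, with only its
two listed hypotheses, it is false, because those hypotheses control
the expected information of the fitted submodel whereas the posterior
depends on the observed information. We keep the original conclusion
and the original class of priors, and make two requirements on the fit
explicit. The first is that the fit obey the overlap assumption placed
on the true distribution; an example shows that this cannot be
deleted. The second, condition~(iii) of Theorem~\ref{theo:bvm}, is
implied by the conclusion and therefore costs no generality. Our
references are to the 2019 preprint of \citet{dsk}. Its supplement,
which contains the original proof, was not available to us, so the
comparison of methods above is with the general literature.

\section{Inferential problem}\label{sec:problem}

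We follow the notation of \citet{dsk}. An observation is $Z=(X,L,LY)$,
with features $X$, a binary outcome $Y$, and an indicator $L$ that the
outcome is recorded. The sample $\bar Z_n=(Z_1,\ldots,Z_n)$ is i.i.d.\
from $\P$, which may come from random or matched-cohort sampling. Its
empirical distribution is $\Pn$, and $\P f=\int f\dd\P$. Write
\[\m(x)=\E(Y\mid L=1,X=x),\qquad \g(x)=\P(L=1\mid X=x),\qquad
  \rr=\P(L=1)<1,\]
and $\eta=(\m,\g)$. The identifying assumptions are the following.
\begin{assumption}[Exchangeability]\label{ass:exch}
  $\E(Y\mid L=0,X)=\m(X)$.
\end{assumption}
\begin{assumption}[Overlap]\label{ass:overlap}
  $\P\{\g(X)>c\mid L=0\}=1$ for a constant $c\in(0,1)$.
\end{assumption}
Because $1-\g>0$ on $\{\g\le c\}$, \ref{ass:overlap} implies that
$\g(X)>c$ almost surely. The target is the class proportion
\[\theta=\E(Y\mid L=0)=\frac{\P\{(1-\g)\m\}}{1-\rr}.\]

\section{Efficient frequentist estimation}\label{sec:freq}

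The efficiency bound for $\theta$ \citep{hahn1998} is $V=\P\psi_\eta$,
where
\[\psi_\eta=\frac{1-\g}{(1-\rr)^2}
  \left\{\frac{1-\g}{\g}\,\m(1-\m)+(\m-\theta)^2\right\}.\]

\subsection{The fitted least favorable submodel}

Let $\tilde\eta=(\tm,\tg)$ and $\hr$ be estimates with values in
$(0,1)$. Under cross-fitting the sample is split at random into a
fixed number of folds of nearly equal size, there is one $\tilde\eta$
per fold, and each unit is evaluated with the fit attached to its
fold. A single fold corresponds to no cross-fitting. Define
\[\tilde\theta=\frac{\Pn\{(1-\tg)\tm\}}{1-\hr},\qquad
  H=\frac{1-\tg}{(1-\hr)\tg},\qquad
  M=-\frac{\tm-\tilde\theta}{1-\hr}.\]
The estimated efficient influence function $\lambda_{\tilde\eta}$ is
the sum of
\[\lambda_Y=LH(Y-\tm),\qquad \lambda_L=M(L-\tg),\qquad
  \lambda_X=-(1-\tg)M,\]
and substituting the estimates into $\psi_\eta$ gives
\begin{equation}\label{eq:psi}
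  \psi_{\tilde\eta}=\tg H^2\tm(1-\tm)+(1-\tg)M^2.
\end{equation}
The least favorable submodel through the fit, indexed by $\eps\in\R$,
is
\[\logit\tm_\eps=\logit\tm+\eps H,\qquad
  \logit\tg_\eps=\logit\tg+\eps M,\qquad
  \tilde\p_\eps(X_i)=
  \frac{e^{\eps\lambda_X(X_i)}}{\sum_{k=1}^n e^{\eps\lambda_X(X_k)}}.\]
We write $\Pne f=\sum_i\tilde\p_\eps(X_i)f(X_i)$.

\subsection{Targeted maximum likelihood estimation}

The targeted MLE \citep{hubbard2011,zheng2011} repeatedly replaces the
current fit by the maximum likelihood point $\hat\eps$ of the submodel
through it. We use only two properties of the final fit.
\begin{assumption}[Overlap of the fit]\label{ass:fit}
  For a constant $c\in(0,1)$, with probability tending to one,
  $\min_i\tg(X_i)\ge c$ and $1-\hr\ge c$.
\end{assumption}
\begin{assumption}[Targeting]\label{ass:target}
  $\Pn(\lambda_Y+\lambda_L)=o_\P(n^{-1/2})$ and
  $\Pn\lambda_X=o_\P(1)$.
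\end{assumption}
We take the same $c$ in \ref{ass:overlap} and \ref{ass:fit}.
Assumption~\ref{ass:fit} makes the scores of the fitted submodel
bounded. Assumption~\ref{ass:target} only records that the iteration
has converged, which in \citet[\S3.3]{dsk} means
$\hat\eps=o_\P(n^{-1/2})$ and
$\Pn\lambda_{\tilde\eta}=o_\P(n^{-1/2})$. Indeed, by \eqref{eq:score}
and \eqref{eq:info} below, the average score vanishes at $\hat\eps$,
has bounded derivative, and equals $\Pn(\lambda_Y+\lambda_L)$ at
zero. This gives the first part of \ref{ass:target}, and subtraction
gives the second. For the substitution estimator $\hr=\Pn\tg$ we have
$\Pn\lambda_X=0$ identically.

\section{Targeted Bayesian estimation}\label{sec:bayes}

\paragraph{The prior on $\eps$.}
Along the submodel the target takes the values
\[\vartheta(\eps)=\frac{\Pne\{(1-\tg_\eps)\tm_\eps\}}{1-\hr},
  \qquad\text{so that }\vartheta(0)=\tilde\theta.\]
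A prior probability density $\pi_\theta$, regarded as a function on
$\R$, is pulled back to
$\tilde\pi_\eps(\eps)=|\vartheta'(\eps)|\,\pi_\theta\{\vartheta(\eps)\}$.

\paragraph{The posterior on $\theta$.}
The posterior density of $\eps$ is proportional to
$\tilde\pi_\eps(\eps)\,\tilde\p(\bar Z_n\mid\eps)$, where
\[\tilde\p(\bar Z_n\mid\eps)=\prod_{i=1}^n
  \Big[\big\{\tm_\eps^{Y_i}(1-\tm_\eps)^{1-Y_i}\,\tg_\eps\big\}^{L_i}
  (1-\tg_\eps)^{1-L_i}\,\tilde\p_\eps\Big](X_i).\]
The targeted posterior $\tilde\Pi_\theta(\cdot\mid\bar Z_n)$ is the
law of $\bar\theta=\vartheta(\eps)$ when $\eps$ is drawn from this
density. If the density cannot be normalized, we set the distance in
\eqref{eq:bvm} below equal to one.

\subsection{Bernstein--von Mises convergence}

The gap between observed and expected information in the fitted
submodel is
\[\Delta_n=\Pn\{(L-\tg)H^2\tm(1-\tm)\}.\]

\begin{theorem}[Bernstein--von Mises]\label{theo:bvm}
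  Assume \ref{ass:exch}--\ref{ass:target} and:
  \begin{enumerate}[label=(\roman*)]
  \item $\pi_\theta$ is continuous at $\theta$, and
    $\pi_\theta(\theta)>0$.
  \item For each fold, $\psi_{\tilde\eta}$ lies in a fixed
    Glivenko--Cantelli class with probability tending to one, and
    $\P\psi_{\tilde\eta}=V+o_\P(1)$.
  \item $V>0$, $\tilde\theta=\theta+o_\P(1)$, and $\Delta_n=o_\P(1)$.
  \end{enumerate}
  Then, with $N_{a,v}$ the Gaussian law of mean $a$ and variance $v$,
  and $\B$ ranging over Borel sets,
  \begin{equation}\label{eq:bvm}
    \sup_\B\big|\tilde\Pi_\theta\{\sqrt n(\bar\theta-\theta)\in\B\mid
    \bar Z_n\}-N_{\sqrt n(\tilde\theta-\theta),V}(\B)\big|=o_\P(1).
  \end{equation}
\end{theorem}

Conditions (i) and (ii) and the conclusion are those of \citet{dsk}.
The next result shows that (iii) excludes no estimator for which their
assertion is true.

\begin{proposition}[Necessity]\label{prop:nec}
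  Assume \ref{ass:exch}--\ref{ass:target} and (ii). If \eqref{eq:bvm}
  holds for every prior satisfying (i), then (iii) holds.
\end{proposition}

In the setting for which the method was designed, neither (ii) nor the
limits in (iii) have to be checked, and no rate of convergence is
needed.

\begin{corollary}[Consistent nuisance estimators]\label{cor:cons}
  Assume \ref{ass:exch}--\ref{ass:target}, (i), and $V>0$. If
  $\Pn|\tm-\m|+\Pn|\tg-\g|+|\hr-\rr|=o_\P(1)$, then \eqref{eq:bvm}
  holds.
\end{corollary}

The proofs are in the supplementary materials at the end of this
paper. The whole proof of Theorem~\ref{theo:bvm} is
\S\ref{sec:proof}, which does not depend on the next two sections.

\section{Two counterexamples}\label{sec:examples}

In both examples the prior is uniform on $[0,1]$ and $\hr=\Pn\tg$.

\paragraph{Conditions (i) and (ii) do not suffice.}
Let $\m\equiv1/2$, and let $X$ take three values with probabilities
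$(1,15,14)/30$. On these values set $\g=(1,1/5,1/7)$. Start the
targeted MLE from $\hat\m=\m$ and $\hg=(1/2,1/4,1/8)$. These initial
fits are not random, so cross-fitting has no effect. Direct
calculation gives
\[\P\g=\P\hg=\tfrac15,\qquad \P(\g/\hg)=1,\qquad
  \P(1/\g)=\P(1/\hg)=\tfrac{29}5,\qquad \P(\g/\hg^2)=6.\]
Initially $M=\lambda_X=0$. The first update therefore gives $\tg=\hg$
and $\logit\tm=\hat\beta(1/\hg-1)$, where $\hat\beta=O_\P(n^{-1/2})$
is the MLE in a correctly specified logistic regression with true
coefficient zero. After this update $\Pn\lambda_Y=\Pn\lambda_X=0$, and
$M=a_n+b_n/\hg+O_\P(n^{-1})$ with scalars $a_n,b_n=O_\P(n^{-1/2})$.
Both $L-\hg$ and $(L-\hg)/\hg$ have mean zero, so
$\Pn\lambda_L=O_\P(n^{-1})$. The iteration has thus converged, and
\ref{ass:fit} and \ref{ass:target} hold.

Uniformly bounded functions on three points form a Glivenko--Cantelli
class. In probability, $\tilde\theta\to1/2=\theta$ and
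\begin{align*}
  \P\psi_{\tilde\eta}&\to\tfrac{25}{64}\P(1/\hg-2+\hg)
  =\tfrac{25}{64}\P(1/\g-2+\g)=V=\tfrac{25}{16},\\
  \Delta_n&\to\tfrac{25}{64}\P\{(\g-\hg)(1/\hg-1)^2\}=\tfrac5{64}.
\end{align*}
So (i) and (ii) hold, but \eqref{eq:bvm} fails: by \eqref{eq:ident}
and Lemma~\ref{lem:det} below, the limiting posterior is Gaussian with
variance $V^2/(V+5/64)=20V/21$.

\paragraph{Overlap of the fit cannot be deleted.}
Let $X$ be uniform on $[0,1]$ and $\m\equiv\g\equiv1/2$, so that
$V=1/2$. Using a single fold, take $\tg=\Pn L$ and
$\tm=\Pn(LY)/\Pn L$ everywhere except at one labeled unit with $Y=0$.
At that unit put $\tg=n^{-3}$ and $\tm=e^{-n}$. The following
statements hold with probability tending to one. We have
$\Pn(\lambda_Y+\lambda_L)=O(1/n)$ and $\Delta_n=O(1/n)$, and
$\psi_{\tilde\eta}$ is bounded and is constant off one point. Hence
\ref{ass:target} and (i)--(iii) hold.

Let $\ell$ be the log-likelihood, normalized by $\ell(0)=0$. The
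exceptional unit has $H\sim2n^3$, and its outcome contributes at most
$n-\eps H$ to $\ell(\eps)$. The other terms have a concave sum with
slope $O(1)$ at zero. Thus $\ell(\eps)\le n-n^3\eps$ for $\eps>0$.
Since $|\vartheta'|=O(n^3)$, the integral of $e^\ell\tilde\pi_\eps$
over $\eps>1/n$ is $O(e^{n-n^2})$. The integral over $[-1/n,0]$, where
$\ell\to0$ and $\vartheta'\to V$ uniformly, is of order $1/n$. So the
posterior concentrates on $\eps\le1/n$.

For $-1\le\eps\le1/n$ we have $\vartheta(\eps)\le\tilde\theta+O(1/n)$,
because the exceptional unit has weight $O(1/n)$, while elsewhere
$M=O(1/n)$ and $\tm_\eps\le\tilde\theta+O(1/n)$. For $\eps<-1$ we have
$\vartheta(\eps)\le2/(1+e^2)+o(1)<\tilde\theta$. The posterior
probability that $\sqrt n(\bar\theta-\tilde\theta)>1$ therefore tends
to zero, and \eqref{eq:bvm} fails.

\section{Discussion and extensions}

Convergence in total variation does not by itself control moments, but
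our proof does. The dominating function in Step~2 of
Lemma~\ref{lem:det} is Gaussian, the mass discarded in Step~3 is
exponentially small, and $\vartheta$ is bounded. Both steps are
therefore unaffected by a factor $1+n(\bar\theta-\tilde\theta)^2$.
Under the conditions of Theorem~\ref{theo:bvm}, the posterior mean is
$\tilde\theta+o_\P(n^{-1/2})$ and the posterior variance is
$\{V+o_\P(1)\}/n$.

Jensen's formula is used only because (i) allows the prior to be
unbounded away from $\theta$. For a bounded prior, \eqref{eq:mass}
below is immediate. The unbounded case does occur: it includes the
Beta priors of variance $0.16$ in the simulations of \citet{dsk}.

The argument also covers two variants of the procedure. First, when
$\hr=\Pn\tg$, the denominator of $\vartheta$ may be replaced by
$\Pne(1-\tg_\eps)$. This denominator has derivative zero at $\eps=0$,
so $\vartheta'(0)$ is unchanged, and Step~1 holds on a strip of half
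the width. Second, the targeting step may reweight the features, with
weights $w_i$ in place of $1/n$ in $\tilde\p_0$ and in $\tilde\theta$.
Lemma~\ref{lem:det} holds as it stands, and the identities
\eqref{eq:ident} change by $o_\P(1)$ if $\sum_i|w_i-1/n|=o_\P(1)$.

\begin{thebibliography}{99}
\bibitem[Brunel(2026)]{brunel2026} V.-E. Brunel. Bernstein-von Mises
  theorem for log-concave posteriors. arXiv:2602.10256, 2026.
\bibitem[D\'iaz et~al.(2011)]{diaz2011} I. D\'iaz, A.~E. Hubbard, and
  M.~J. van der Laan. Targeted Bayesian learning. In \emph{Targeted
    Learning}. Springer, 2011.
\bibitem[D\'iaz et~al.(2019)]{dsk} I. D\'iaz, O. Savenkov, and
  H. Kamel. Non-parametric targeted Bayesian estimation of class
  proportions in unlabeled data. arXiv:1911.10246, 2019.
\bibitem[Hahn(1998)]{hahn1998} J. Hahn. On the role of the propensity
  score in efficient semiparametric estimation of average treatment
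  effects. \emph{Econometrica}, 66:315--331, 1998.
\bibitem[Hjort and Pollard(1993)]{hjort1993} N.~L. Hjort and
  D. Pollard. Asymptotics for minimisers of convex processes.
  Technical report, 1993. arXiv:1107.3806.
\bibitem[Hubbard et~al.(2011)]{hubbard2011} A.~E. Hubbard,
  N.~P. Jewell, and M.~J. van der Laan. Direct effects and effect
  among the treated. In \emph{Targeted Learning}. Springer, 2011.
\bibitem[Kleijn and van der Vaart(2012)]{kleijn2012} B.~J.~K. Kleijn
  and A.~W. van der Vaart. The Bernstein-von-Mises theorem under
  misspecification. \emph{Electronic Journal of Statistics},
  6:354--381, 2012.
\bibitem[Miller(2021)]{miller2021} J.~W. Miller. Asymptotic normality,
  concentration, and coverage of generalized posteriors. \emph{Journal
    of Machine Learning Research}, 22, 2021. arXiv:1907.09611.
\bibitem[Rudin(1987)]{rudin1987} W. Rudin. \emph{Real and Complex
    Analysis}. McGraw-Hill, third edition, 1987.
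\bibitem[Susmann and Chambaz(2023)]{susmann2023} H. Susmann and
  A. Chambaz. Inference in marginal structural models by automatic
  targeted Bayesian and minimum loss-based estimation.
  arXiv:2301.10630, 2023.
\bibitem[van der Laan(2008)]{vdl2008} M.~J. van der Laan. The
  construction and analysis of adaptive group sequential designs.
  Technical report, Division of Biostatistics, U.C. Berkeley, 2008.
\bibitem[van der Vaart(1998)]{vdv1998} A.~W. van der Vaart.
  \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Zheng and van der Laan(2011)]{zheng2011} W. Zheng and
  M.~J. van der Laan. Cross-validated targeted minimum-loss-based
  estimation. In \emph{Targeted Learning}. Springer, 2011.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\bfseries Supplementary materials\end{center}

\section{Proof of Theorem~\ref{theo:bvm}}\label{sec:proof}

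Let $\ell(\eps)=\log\{\tilde\p(\bar Z_n\mid\eps)/\tilde\p(\bar
Z_n\mid0)\}$ and $s=\ell'/n$. Differentiation gives
\begin{align}
  s(\eps)&=\Pn\{LH(Y-\tm_\eps)+M(L-\tg_\eps)+\lambda_X\}
           -\Pne\lambda_X,\label{eq:score}\\
  -s'(\eps)&=\Pn\{LH^2\tm_\eps(1-\tm_\eps)+M^2\tg_\eps(1-\tg_\eps)\}
           +\Pne\lambda_X^2-(\Pne\lambda_X)^2.\label{eq:info}
\end{align}
The right side of \eqref{eq:info} is nonnegative, so $\ell$ is
concave.

Besides Cauchy's estimates, we use one consequence of Jensen's formula
\citep[Chapter~15]{rudin1987}. If $F$ is analytic on the open unit
disc, $|F|\le A$, and $w_1,\ldots,w_k$ are distinct zeros of $F$, then
\begin{equation}\label{eq:jensen}
  |F(0)|\le A\,|w_1|\cdots|w_k|.
\end{equation}

\begin{lemma}[Deterministic limit]\label{lem:det}
  Assume (i). Consider a non-random sequence of samples and fits, with
  sizes $n\to\infty$, that satisfies the bounds in \ref{ass:fit} and
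  \[\sqrt n\,s(0)\to0,\qquad \tilde\theta\to\theta,\qquad
    \vartheta'(0)\to V>0,\qquad -s'(0)\to I>0.\]
  Then the posterior is defined for large $n$, and the posterior law
  of $\sqrt n(\bar\theta-\tilde\theta)$ tends to $N_{0,V^2/I}$ in
  total variation.
\end{lemma}

\begin{proof}
  \emph{Step 1: bounds on a strip.} Since $0\le\tilde\theta\le1/c$,
  the sample values of $|H|$, $|M|$ and $|\lambda_X|$ are at most
  $b=c^{-2}$. Let $S=\{z\in\mathbb C:|\operatorname{Im}z|<\pi/(4b)\}$.
  For $z\in S$ and $h\in[-b,b]$ we have
  $\operatorname{Re}e^{zh}\ge|e^{zh}|/\sqrt2$. Hence, for finitely
  many $q_k>0$, $h_k\in[-b,b]$ and $a_k\in\mathbb C$, the denominator
  below does not vanish and
  \[\left|\frac{\sum_k a_kq_ke^{zh_k}}{\sum_k q_ke^{zh_k}}\right|
    \le\sqrt2\max_k|a_k|.\]
  Each of $\tm_z$, $\tg_z$, $1-\tg_z$ and $\P_{n,z}f$ is such a ratio.
  So $s$ and $\vartheta$ extend analytically to $S$, and are bounded
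  there by $K=8b$. By Cauchy's estimates, $|\vartheta'|$,
  $|\vartheta''|$ and $|s''|$ are bounded on $\R$ by a constant $C$
  that depends only on $c$.

  From now on $n$ is large. By (i) there is a fixed $\rho\in(0,1)$
  such that $\pi_\theta\le2\pi_\theta(\theta)$ on
  $U=[\tilde\theta-\rho,\tilde\theta+\rho]$. Put
  $\delta=\min(\rho,V/4,I/4)/C$. On $[-\delta,\delta]$ we then have
  $\vartheta\in U$, $\vartheta'\ge V/2$ and $s'\le-I/2$. Since
  $ns(0)^2\to0$, Taylor's formula gives, for some $\xi$ between $0$
  and $\eps$,
  \begin{equation}\label{eq:taylor}
    \ell(\eps)=ns(0)\eps+\tfrac12ns'(\xi)\eps^2\le1-nI\eps^2/8,
    \qquad|\eps|\le\delta.
  \end{equation}
  The posterior of $\eps$ is proportional to the measure
  $\dd\mu_n=\sqrt n\,e^{\ell}\,\tilde\pi_\eps\dd\eps$. We study its
  image under $u=\sqrt n\{\vartheta(\eps)-\tilde\theta\}$.

  \emph{Step 2: the center.} On $[-\delta,\delta]$ this map is
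  increasing. Its inverse $\eps_n(u)$ is defined on an interval that
  contains $\{|u|\le\sqrt nV\delta/2\}$. The Jacobian in
  $\tilde\pi_\eps$ cancels, so the image of $\mu_n$ restricted to
  $[-\delta,\delta]$ has density
  \[f_n(u)=\pi_\theta(\tilde\theta+u/\sqrt n)\,e^{\ell\{\eps_n(u)\}}\]
  on that interval, and zero elsewhere. By the mean value theorem,
  $|u|/C\le\sqrt n|\eps_n(u)|\le2|u|/V$. As $|\vartheta''|\le C$, it
  follows that $\sqrt n\,\eps_n(u)\to u/V$ for each $u$. Now (i),
  \eqref{eq:taylor} and $|s''|\le C$ give
  \[f_n(u)\to f(u):=\pi_\theta(\theta)e^{-Iu^2/(2V^2)},\qquad
    f_n(u)\le2\pi_\theta(\theta)e^{1-Iu^2/(8C^2)}.\]
  By dominated convergence, $\int|f_n-f|\to0$.

  \emph{Step 3: the tails.} For $|\eps|>\delta$, concavity,
  $\ell(0)=0$, and \eqref{eq:taylor} at $\pm\delta$ give
  \[\ell(\eps)+2b|\eps|\le\frac{|\eps|}{\delta}
    \big(1+2b\delta-nI\delta^2/8\big)\le-nI\delta^2/16.\]
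  Hence $\mu_n(|\eps|>\delta)=O(\sqrt n\,e^{-nI\delta^2/16})$, once we
  show that
  \begin{equation}\label{eq:mass}
    \int_\R e^{-2b|\eps|}\,|\vartheta'(\eps)|\,
    \pi_\theta\{\vartheta(\eps)\}\dd\eps=O(1).
  \end{equation}
  The set where $\vartheta\in U$ contributes at most
  $2C\pi_\theta(\theta)/b$. On the rest, substitute
  $t=\vartheta(\eps)$ on each interval cut out by the zeros of
  $\vartheta'$. These zeros are isolated, because $\vartheta$ is
  analytic and not constant. The contribution is at most
  \[\int_{\R\setminus U}\pi_\theta(t)\,T(t)\dd t,\qquad\text{where}\quad
    T(t)=\sum_{\eps\in\R:\,\vartheta(\eps)=t}e^{-2b|\eps|}.\]
  Fix $t\notin U$ in the range of $\vartheta$. The map $w=\tanh(bz)$
  takes $S$ conformally onto the unit disc. Apply \eqref{eq:jensen} to
  $F(w)=\vartheta(z)-t$, which has $|F|\le2K$ and $|F(0)|>\rho$. Since
  $\tanh x\le1-e^{-2x}\le\exp(-e^{-2x})$ for $x\ge0$, we obtain
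  $\rho\le2Ke^{-T(t)}$. Thus $T\le\log(2K/\rho)$ off $U$, and
  \eqref{eq:mass} follows from $\int\pi_\theta=1$.

  By Steps 2 and 3, the image of $\mu_n$ tends in total variation to
  $f(u)\dd u$, which has finite positive mass. Normalizing proves the
  lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:bvm}]
  Put $\kappa=\Pn\lambda_X$. Using $\lambda_X=-(1-\tg)M$ and the
  product rule,
  \[\vartheta'(0)=\frac{\Pn\{(1-\tg)H\tm(1-\tm)+\tg\tm\lambda_X
      +(1-\tg)\tm\lambda_X\}}{1-\hr}-\kappa\tilde\theta.\]
  Substitute $(1-\tg)/(1-\hr)=\tg H$ in the first term, and
  $\tm=\tilde\theta-(1-\hr)M$ in the sum $\tm\lambda_X$ of the other
  two. Comparing the result, and also \eqref{eq:info} at zero, with
  \eqref{eq:psi}, we find
  \begin{equation}\label{eq:ident}
    \vartheta'(0)=\Pn\psi_{\tilde\eta}
    +\frac{\hr\,\tilde\theta}{1-\hr}\,\kappa,\qquad
    -s'(0)=\Pn\psi_{\tilde\eta}+\Delta_n-\kappa^2.
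  \end{equation}
  By \ref{ass:target}, $\kappa=o_\P(1)$ and
  $s(0)=\Pn(\lambda_Y+\lambda_L)=o_\P(n^{-1/2})$. By (ii), applied in
  each fold, $\Pn\psi_{\tilde\eta}=V+o_\P(1)$. Together with (iii),
  this shows that the four limits in Lemma~\ref{lem:det} hold in
  probability, with $I=V$.

  Every subsequence therefore has a further subsequence along which,
  almost surely, these limits hold and the bounds in \ref{ass:fit}
  hold eventually. Along it, the lemma shows that the total variation
  distance between the posterior law of
  $\sqrt n(\bar\theta-\tilde\theta)$ and $N_{0,V}$ tends to zero
  almost surely. So this distance is $o_\P(1)$. Translating both laws
  by $\sqrt n(\tilde\theta-\theta)$ gives \eqref{eq:bvm}.
\end{proof}

\section{Proofs of Proposition~\ref{prop:nec} and
  Corollary~\ref{cor:cons}}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
  The posterior has no atoms, because $\vartheta'=0$ almost everywhere
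  on each level set of $\vartheta$. It is thus at distance one from
  any point mass, and \eqref{eq:bvm} forces $V>0$.

  Next, take the uniform prior on $[\theta-a,\theta+a]$ for a small
  $a>0$. The posterior is supported in this interval. When
  $|\tilde\theta-\theta|>a$, the distance in \eqref{eq:bvm} is
  therefore at least $1/2$. Hence $\tilde\theta=\theta+o_\P(1)$.

  To treat $\Delta_n$, we first bound the observed information from
  below. Let $D_i=L_i1\{W_i\le c/\g(X_i)\}$, where the $W_i$ are
  auxiliary independent uniform variables on $[0,1]$. By
  \ref{ass:overlap}, $D_i$ is Bernoulli$(c)$ and independent of $X_i$.
  Given the $D_i$, the features with $D_i=1$ in each fold form an
  i.i.d.\ sample from the law of $X$. So (ii) gives
  $\Pn(D\psi_{\tilde\eta})=cV+o_\P(1)$, and
  \[\Pn\psi_{\tilde\eta}+\Delta_n
    =\Pn\{LH^2\tm(1-\tm)+(1-\tg)M^2\}
    \ge\Pn(D\psi_{\tilde\eta})=cV+o_\P(1).\]
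  From any subsequence extract a further one along which, almost
  surely, the bounds in \ref{ass:fit} hold eventually and all the
  convergences in probability used so far hold, including those in
  \ref{ass:target} and \eqref{eq:bvm}. Fix such an outcome. The
  sequence $\Delta_n$ is bounded, and each of its limit points
  $\Delta$ satisfies $V+\Delta\ge cV>0$. By \eqref{eq:ident} and
  Lemma~\ref{lem:det}, the law $N_{0,V^2/(V+\Delta)}$ is a limit point
  of the posterior laws of $\sqrt n(\bar\theta-\tilde\theta)$. By
  \eqref{eq:bvm} it equals $N_{0,V}$, so $\Delta=0$. Hence
  $\Delta_n=o_\P(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
  Under \ref{ass:overlap} and \ref{ass:fit}, $\tilde\theta$ is the
  sample average of a Lipschitz function of $(\tm,\tg,\hr)$. Replacing
  these estimates by $(\m,\g,\rr)$ changes the average by $o_\P(1)$,
  so $\tilde\theta=\theta+o_\P(1)$ by the law of large numbers. The
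  same argument, now also replacing $\tilde\theta$ by $\theta$, gives
  $\Pn\psi_{\tilde\eta}=V+o_\P(1)$. It also gives $\Delta_n=o_\P(1)$,
  because $\E\{L-\g(X)\mid X\}=0$. The proof of
  Theorem~\ref{theo:bvm} uses (ii) only through
  $\Pn\psi_{\tilde\eta}=V+o_\P(1)$, so it applies.
\end{proof}

\end{document}
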